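# Single-Index Bandits under Hidden Common States: Minimax Regret for Well-Conditioned Log-Concave Candidates

Claude

*Autonomous unpublished manuscript*

## Abstract

A hidden state shared by all candidates can translate their features and reshape the reward link without changing which candidate is best. For standard Gaussian residuals, a tangent Stein moment is known to give polylogarithmic regret under common shifts. We determine the optimal regret for strongly log-concave, log-smooth residual laws. The law and the bounded monotone link are unknown and may change adaptively, and derivative information exceeds a small constant in every round. For each fixed number of candidates, the minimax expected pseudo-regret in dimension $d$ is then $\Theta(d^{6/7}T^{1/7})$ for $T\ge2d$. An algorithm that is greedy after initialization attains this rate with a density-free score formed from the winner and the runner-up. The lower bound loses only a logarithmic factor when the law and link are fixed and the hidden state is a Gaussian offset in one recorded feature. For a Baire-generic perturbation of the Gaussian law, the exponent $1/7$ persists along a sequence of horizons even if the law is known. Such a law admits no translation-invariant analogue of the Gaussian tangent score. In contrast, bounded shifts that enter a fixed Lipschitz link only through the observed features allow regret $O(d\log^2T)$.

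## 1 Introduction

In a monotone single-index bandit, an unknown direction orders the candidates and an unknown link converts their indices into rewards (Kang et al., 2026). Good decisions require only the direction. One may therefore hope that a nuisance which preserves the order costs almost nothing.

Anonymous (2027) confirms this hope for common shifts of Gaussian candidates. Their learner centers each candidate set and follows an exact tangent moment, with polylogarithmic regret. They ask for valid tangent scores for other residual families.

We study this question in the model

$$X_{t,a}=S_t+Z_{t,a},\qquad Z_{t,a}\overset{\rm ind}{\sim}Q_t,\qquad Y_t=f_t(\theta_\star^\top Z_{t,A_t})+\eta_t. \tag{1}$$

The common state $(S_t,Q_t,f_t)$ is chosen before the residuals and is never revealed. The model of Anonymous (2027) has $Q_t=\mathcal N(0,I_d)$ and $f_t=f(\theta_\star^\top S_t+\cdot)$. A recording error shared by all candidates has $f_t=f$.

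The Gaussian rate turns out to be unstable. Two small oscillations, one in the residual density and one in the link, can cancel the effect of rotating $\theta_\star$. A hidden offset averages out each oscillation but preserves their product. The rotation then remains detectable essentially only when two candidates nearly tie. Near ties also suffice for learning, and they determine the minimax rate.

We prove three results. Each assumes a fixed candidate count, well-conditioned log-concave residuals, and positive derivative information in every round.

1. A tangent score built from the winner and runner-up gives regret $O(d^{6/7}T^{1/7})$ at cost $O(Kd)$ per round. It needs no knowledge of the density and permits discontinuous links.
2. If the information threshold is a small enough constant, no learner does better. With $\alpha$ link derivatives and $\beta>\alpha$ log-density derivatives, the optimal exponent is $1/(2\alpha+2\beta+1)$. Along a sequence of horizons, it is also the exponent of a generic known law near the Gaussian.
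3. Bounded shifts that enter a fixed Lipschitz link only through the observed features allow regret $O(d\log^2T)$. Learners that see only centered candidates still incur polynomial regret in this case.

## 2 Related work

**Unknown-link single-index bandits.** Kang et al. (2026) obtain $\widetilde O(\sqrt T)$ regret for monotone links and a known, fixed candidate density. Dey et al. (2026) establish the exponent $2/3$ for nonmonotone links. Anonymous (2027) is our starting point, and we borrow its combination of greedy tangent updates with a quadratic regret bound. Arya & Ong (2026) obtain logarithmic regret in a two-arm model under a stability condition. Both fast rates use Gaussian covariates.

**Reward nuisances and greedy learning.** Krishnamurthy et al. (2018) remove hidden additive confounders from linear bandits. Our nuisance acts inside the link. Bastani et al. (2021) and Kim & Oh (2024) show that diverse contexts support greedy learning when the reward model is known.

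**Fixed effects and near ties.** Manski (1987) eliminates fixed effects through order comparisons. Smoothed maximum score estimation has rates of the form $n^{-r/(2r+1)}$ (Horowitz, 1992; 1993). Chamberlain (2010) shows that root-$n$ estimation in binary panels is special to logistic errors. Those lower bounds let the nuisance depend on the covariates. Ours is chosen before the residuals, whose law may be known.

Extrapolating to a tie is the idea behind regression discontinuity (Hahn et al., 2001), used for deterministic policies by Narita et al. (2022). Our lower bound adapts the device of perturbing two nuisance functions in step (Robins et al., 2009).

Table 1: Horizon dependence for monotone links, with other parameters fixed.

| Work | Residual law | Nuisance | Regret |
|---|---|---|---|
| Kang et al. (2026) | Known, fixed | None | $\widetilde O(\sqrt T)$ |
| Anonymous (2027) | Standard Gaussian | Common shift | $O(\log T\log\log T)$ |
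| Theorems 2 and 3 | Unknown, varying, satisfying (2) | Hidden state | $\Theta(T^{1/7})$ |
| Theorem 5 | Unknown, varying, satisfying (2) | Bounded shift in a fixed Lipschitz link | $O(\log^2T)$ |

## 3 Problem setup

Fix $d,K\ge2$, constants $\Lambda>1$ and $\mu>0$, and integers $1\le\alpha<\beta$. Put $r=\alpha+\beta$. The basic case is $(\alpha,\beta)=(1,2)$, where $2r+1=7$.

A law on $\mathbb R^d$ is *regular* if its density is $e^{-U}$ with $U\in C^\beta$ and

$$\Lambda^{-1}I_d\preceq\nabla^2U\preceq\Lambda I_d,\qquad |\partial_u^jU|\le\Lambda\quad(\|u\|=1,\ 3\le j\le\beta). \tag{2}$$

A link is *regular* if it is a nondecreasing map $f:\mathbb R\to[-1,1]$. For $\alpha\ge2$ we also require $f\in C^\alpha$ and $|f^{(j)}|\le\Lambda$ for $1\le j\le\alpha$.

The unit vector $\theta_\star$ is fixed and unknown. In round $t$, the environment uses the past and private randomness to choose a shift $S_t$, a regular law $Q_t$ and a regular link $f_t$. Let $\mathbb E_t$ denote expectation given the past and this choice. The learner sees the $K$ candidates in (1), selects $A_t$, and observes $Y_t$. Given everything up to and including the selection, $\eta_t$ has mean zero and variance at most one.

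Let $p_t$ be the density of $\theta_\star^\top Z$ under $Q_t$. We assume the derivative-information bound

$$\int p_t\,df_t\ge\mu\qquad\text{for every }t. \tag{3}$$

For a smooth link, the left side is $\mathbb E_tf_t'(\theta_\star^\top Z)$. Let $\mathcal E$ be the class of these environments. The pseudo-regret is

$$R_T=\sum_{t=1}^T\Big[\max_af_t(\theta_\star^\top Z_{t,a})-f_t(\theta_\star^\top Z_{t,A_t})\Big].$$

An environment in $\mathcal E$ is *stationary* if its law and link are constant, its rewards lie in $\{-1,1\}$, and $S_t=\xi_te_1$ for independent standard normal $\xi_t$. A learner is *centered* if it uses the candidates only through $H_{t,a}=X_{t,a}-K^{-1}\sum_bX_{t,b}$.

Write $P_u=I_d-uu^\top$. Unless stated otherwise, positive constants $c,C$ depend only on $(K,\Lambda,\mu,\alpha,\beta)$.

## 4 A tangent moment from the runner-up

Fix a unit vector $u$ before seeing the candidates. Let $A_t$ and $B_t$ have the largest and second-largest values of $u^\top X_{t,a}$, and put $\Delta_t=X_{t,A_t}-X_{t,B_t}$.

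Let $k$ be the polynomial of degree $r-1$ on $[0,1]$, extended by zero, with $\int_0^1x^jk(x)\,dx=\mathbf 1\{j=0\}$ for $0\le j<r$. In the basic case, $k(x)=9-36x+30x^2$. Define

$$W_t(u,h)=\frac1h\,k\!\left(\frac{u^\top\Delta_t}{h}\right)Y_t\,P_u\Delta_t. \tag{4}$$

**Theorem 1 (Runner-up tangent moment).** *In every environment in $\mathcal E$, for $0<h\le1$ and $\sigma=\sin\angle(u,\theta_\star)$,*

$$\theta_\star^\top\mathbb E_tW_t(u,h)\ge c\sigma^2-C\sigma h^r,\qquad \mathbb E_t\|W_t(u,h)\|^2\le Cd/h. \tag{5}$$

**Why no density is needed.** At an exact tie, the winner and runner-up are exchangeable. Symmetrizing gives the product of their reward difference and their index difference, which is nonnegative by monotonicity. The kernel extrapolates to this tie from positive gaps, so the runner-up is never played. As a function of the gap, the moment is a convolution. The winner supplies $\alpha$ derivatives and the runner-up supplies $\beta$. Appendix A.2 contains the proof.

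## 5 Runner-up algorithm and regret

The constants $C_0,M,c_0,\gamma$ below are set in Appendix A.3. They depend only on $(K,\Lambda,\mu,\alpha,\beta)$.

**Algorithm 1 (Runner-up tangent algorithm).**

1. For $n_0=\lceil C_0d\log(2T/d)\rceil$ rounds, let $(A_t,B_t)$ be a uniformly random ordering of $\{1,2\}$. Play $A_t$ and form $G_t=Y_t(X_{t,A_t}-X_{t,B_t})$.
2. Normalize $\sum_tG_t\mathbf 1\{\|G_t\|\le M\sqrt d\}$ to obtain $u_0$, using $e_1$ if the sum vanishes.
3. Set $\mathcal D=\{w:u_0^\top w=1,\ \|w\|\le1/c_0\}$ and $w=u_0$.
4. Number the remaining rounds $n=d,d+1,\ldots$. Play greedily for $u=w/\|w\|$ and update by Euclidean projection:
$$w\leftarrow\Pi_{\mathcal D}\Big(w+\frac\gamma nW_t(u,h_n)\Big),\qquad h_n=(d/n)^{1/(2r+1)}.$$

Each round takes $O(Kd)$ operations.

**Theorem 2 (Upper bound).** *For $T\ge2d$ and every environment in $\mathcal E$, Algorithm 1 satisfies*

$$\mathbb ER_T\le Cd\,(T/d)^{1/(2r+1)}.$$

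The bandwidth balances the squared bias $h^{2r}$ against the variance $d/(nh)$. Expected regret is at most quadratic in the angular error, and summing over $n$ gives the bound.

## 6 Resonance and the obstruction to fast rates

Throughout this section, $\mu\le\mu_0$, where $\mu_0>0$ depends only on $\alpha$. The constant $\Lambda$ may be arbitrarily close to one.

**Theorem 3 (Matching lower bound).** *Let $\mu\le\mu_0$ and $T\ge2d$. For every learner:*

*(a) some environment in $\mathcal E$ has $\mathbb ER_T\ge cd\,(T/d)^{1/(2r+1)}$;*

*(b) some stationary environment has $\mathbb ER_T\ge cd\,\big(\tfrac{T/d}{\log(T/d)}\big)^{1/(2r+1)}$.*

*The links in these environments are continuously differentiable and $1$-Lipschitz.*

Thus the minimax regret over $\mathcal E$ is $\Theta(d^{6/7}T^{1/7})$ in the basic case.

**How a rotation is concealed.** Let $s$ be the first residual coordinate and $v$ a transverse coordinate. Tilting the index to $s+\epsilon v$ adds about $\epsilon vf'(s)$ to the reward. We perturb the density by a relative amount of order $h^\beta v\cos\phi(s)$, and the link by an amount of order $-h^\alpha f'(s)\cos\phi(s)$.

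When the phase $\phi$ has frequency of order $1/h$, averaging over the offset leaves only the product of these perturbations. This product cancels a tilt $\epsilon\asymp h^r$. A quadratic phase confines interactions between different candidates to gaps of order $h$. Each round therefore carries information of order $h\epsilon^2$.

**Knowing the law does not help.** Let $\|V\|$ be the supremum of $|\partial_u^jV|$ over points, unit vectors $u$, and $0\le j\le\beta$. Put $\varrho=\min\{1/2,1-1/\Lambda\}$. Let $\mathcal V$ be the closure, in this norm, of the smooth functions with all derivatives bounded and $\|V\|<\varrho$.

Each $V\in\mathcal V$ defines a regular law $Q_V\propto\exp(-\|z\|^2/2-V(z))$. Let $\mathfrak R_T(V)$ be the minimax expected regret over stationary environments with this law. The learner may depend on $V$.

**Theorem 4 (Generic known laws).** *Fix $d,K\ge2$ and $\mu\le\mu_0$. For all $V$ in a dense $G_\delta$ subset of $\mathcal V$,*

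$$\limsup_{T\to\infty}\frac{\log\mathfrak R_T(V)}{\log T}=\frac1{2r+1}.$$

A *valid tangent score* for a law $Q$ is a measurable family $\Psi_u(H_{1:K})\perp u$ with $\sup_u\mathbb E\|\Psi_u\|^2<\infty$ and the following property. For some $c>0$, greedy selection along $u$ gives

$$\theta_\star^\top\mathbb E[Y\Psi_u]\ge c\sin^2\angle(u,\theta_\star)$$

for all unit $u,\theta_\star$ and all regular links satisfying (3). The score $P_uH_A/(1-1/K)$ of Anonymous (2027) is valid for the standard Gaussian law (Appendix A.3).

**Corollary 1 (Limits of centering).** *Let $\mu\le\mu_0$. The laws in Theorem 4 have no valid tangent score. For centered learners, Theorem 3(b) holds even when the shifts are replaced by $S_t=0$.*

*Proof.* A valid score gives $O(\log T)$ regret by Appendix A.3, contradicting Theorem 4. Removing the shifts from a stationary environment changes neither the centered candidates nor the rewards. □

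## 7 Visible shifts and matching across rounds

If the mean reward is a fixed function of the observed features, a tie can be found in an earlier round. Within a batch of $m$ rounds, we fix $u$ and bin the selected candidates by $u^\top X_{t,A_t}$. Let $t^-$ be the previous round in the same bin. We use the score

$$W=\frac1m\sum_tY_t\,P_u(X_{t,A_t}-X_{t^-,A_{t^-}}). \tag{6}$$

This combines differencing (Yatchew, 1997) with cyclic monotonicity (Shi et al., 2018).

**Theorem 5 (Visible bounded shifts).** *Consider environments in $\mathcal E$ with $f_t=f(\theta_\star^\top S_t+\cdot)$ for one $L$-Lipschitz link $f$, and with $\|\mathbb E_tX_{t,a}\|\le M_0$. For $T\ge2d$, the algorithm of Appendix A.7 has $\mathbb ER_T\le Cd\log^2T$. Here $C$ and the tuning also depend on $L$ and $M_0$.*

The theorem covers the unshifted instances of Corollary 1. On that family, centering alone turns polylogarithmic regret into polynomial regret.

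## 8 Limitations and conclusion

For well-conditioned log-concave residuals with positive derivative information, a hidden state that preserves the ranking has a polynomial cost. The runner-up score attains the optimal order in both dimension and horizon.

Our bounds hold in expectation, require known class constants, and assume (3) in each round. We have not optimized their dependence on $K$, $\Lambda$ or $\mu$. The hard links depend on the horizon, and a logarithmic gap remains for stationary environments. When the mean reward is a fixed function of the observed features, our lower bound applies only to centered learners, and Theorem 5 does not cover unbounded shifts.

## A Proofs

### A.1 Planar marginals and quadratic regret

**Lemma 1.** *Let $Z$ have a regular law and let $u,v$ be orthonormal. Let $p$ be the density of $(u^\top Z,v^\top Z)$, translated to have mode zero. For $z\in\mathbb R^2$ and $0\le j\le\beta$,*

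$$p(z)\ge ce^{-\Lambda\|z\|^2/2},\qquad |\partial_1^jp(z)|\le Ce^{-\|z\|^2/(4\Lambda)}.$$

*Proof.* Put $\bar U=-\log p$. Differentiating under the integral gives

$$\nabla\bar U=\mathbb E[\nabla_zU\mid z],\qquad \nabla^2\bar U=\mathbb E[\nabla_z^2U\mid z]-\operatorname{Cov}(\nabla_zU\mid z)\preceq\Lambda I_2.$$

Marginals of log-concave functions are log-concave (Prékopa, 1973). Applied to $e^{-U+\|z\|^2/(2\Lambda)}$, this gives $\nabla^2\bar U\succeq\Lambda^{-1}I_2$. Hence $p(z)/p(0)$ lies between $e^{-\Lambda\|z\|^2/2}$ and $e^{-\|z\|^2/(2\Lambda)}$. Integration gives $c\le p(0)\le C$.

By (2), $|\partial_1^jp|\le Cp\,\mathbb E[(1+|\partial_uU|)^j\mid z]$. The function $\partial_uU$ is $\Lambda$-Lipschitz, and its conditional mean has magnitude at most $\Lambda\|z\|$. The conditional law is $\Lambda^{-1}$-strongly log-concave. Under such a law, $1$-Lipschitz functions are sub-Gaussian with variance proxy $\Lambda$ (Ledoux, 2001). Thus $|\partial_1^jp|\le C(1+\|z\|)^jp$. □

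Fix a round and drop its index. Write $\theta_\star=\kappa u+\sigma v$, where $v\perp u$ is a unit vector and $\sigma\ge0$. Let $(s,y)$ be the coordinates of Lemma 1, and absorb the translation into $f$. We also use the rotated coordinates $x=\kappa s+\sigma y$ and $\bar x=-\sigma s+\kappa y$.

The index $x$ has density at most $Ce^{-x^2/(4\Lambda)}$, and $df$ has mass at most two. Therefore (3) gives a constant $R$ with

$$df([-R,R])\ge c. \tag{7}$$

**Lemma 2.** *Greedy play along $u$ has conditional expected regret at most $C\|u-\theta_\star\|^2$.*

*Proof.* The claim is immediate for $\kappa\le1/2$. Otherwise, summing over ordered pairs of candidates bounds the regret by

$$K^2\int\Pr(x_2<z<x_1,\ s_1\le s_2)\,df(z).$$

Since $s=\kappa x-\sigma\bar x$, the event forces $x_1-x_2\le2\sigma|\bar x_1-\bar x_2|$. For fixed $\bar x_1,\bar x_2$, it confines $(x_1,x_2)$ to a triangle of area $2\sigma^2(\bar x_1-\bar x_2)^2$. By Lemma 1, its probability is at most $C\sigma^2\le C\|u-\theta_\star\|^2$. □

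### A.2 Proof of Theorem 1

We first establish the tie bound

$$\int_{|s|\le R+2}\big[f(\kappa s+\sigma y)-f(\kappa s+\sigma y')\big](y-y')\,p(s,y)p(s,y')\,ds\,dy\,dy'\ge c\sigma. \tag{8}$$

The integrand is nonnegative. Write the difference of links as an integral against $df$. For each level $z\in[-R,R]$, retain the region

$$z<x<z+\sigma,\qquad|\bar x|\le1,\qquad1\le y-y'\le2.$$

It has volume $2\sigma$. On it, $|s|\le R+2$, the two indices straddle $z$, and both densities are at least $c$. Now (7) gives (8).

Let $F$ be the distribution function of $s$. Put $G(s,y)=f(\kappa s+\sigma y)p(s,y)$ and $q(s,y)=p(s,y)F(s)^{K-2}$. The joint density of the top two candidates gives

$$\theta_\star^\top\mathbb E_tW_t=\sigma\int_0^1k(x)\Gamma(hx)\,dx,$$

$$\Gamma(\delta)=K(K-1)\int G(s,y)(y-y')q(s-\delta,y')\,ds\,dy\,dy'.$$

Symmetrize $\Gamma(0)$ in $y,y'$. Since $F\ge c$ on $|s|\le R+2$, (8) yields $\Gamma(0)\ge c\sigma$.

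The first $\beta$ derivatives of $q$ in $s$ satisfy the Gaussian upper bound of Lemma 1. Differentiating and then translating $s$ gives

$$\Gamma^{(\beta)}(\delta)=(-1)^\beta K(K-1)\int G(s+\delta,y)(y-y')\,\partial_s^\beta q(s,y')\,ds\,dy\,dy'.$$

If $\alpha\ge2$, we place $\alpha$ further derivatives on $G$ and obtain $|\Gamma^{(r)}|\le C$. If $\alpha=1$, monotonicity shows that $G(\cdot,y)$ has total variation at most $Ce^{-y^2/(4\Lambda)}$. Its translates are therefore Lipschitz in $L^1$ with that constant.

In both cases $\Gamma^{(r-1)}$ is $C$-Lipschitz. Taylor's formula and the moments of $k$ give the first bound in (5).

For each unit $e\perp u$, Lemma 1 in the plane of $u,e$ gives

$$\mathbb E\big[(e^\top(Z_1-Z_2))^2\,\mathbf 1\{|u^\top(Z_1-Z_2)|\le h\}\big]\le Ch.$$

Sum over an orthonormal basis of $u^\perp$ and over pairs of candidates. The conditional second moment of $Y_t$ is at most two, so the second bound follows. □

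We record one more consequence of (8). The winner's coordinates have density $KpF^{K-1}$, and the marginal density of $s$ under $p$ is bounded. Hence the winner satisfies

$$\mathbb E_t\big[\operatorname{Cov}(f(x),y\mid s)\,\mathbf 1\{|s|\le R+2\}\big]\ge c\sigma, \tag{9}$$

and the conditional covariance is nonnegative for every $s$.

### A.3 Initialization and proof of Theorem 2

During initialization,

$$\mathbb E_tG_t=\tfrac12\mathbb E_t\big[(f_t(\theta_\star^\top Z_1)-f_t(\theta_\star^\top Z_2))(Z_1-Z_2)\big].$$

Its inner product with $\theta_\star$ has a nonnegative integrand. Restricting the translated indices to $[R+1,R+2]$ and $[-R-2,-R-1]$ bounds it below by $c$.

Also, $\mathbb E_t(e^\top G_t)^2\le C$ for every unit $e$. By the Cauchy–Schwarz and Markov inequalities, truncation changes the mean by at most $C/M$ in any direction. For a large constant $M$, the truncated means $m_t$ therefore satisfy $\theta_\star^\top m_t\ge c_1$ and $\|m_t\|\le C_1$.

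A sum of $n$ Euclidean martingale differences of norm at most $B$ exceeds $x$ in norm with probability at most $2e^{-x^2/(2nB^2)}$ (Pinelis, 1994). Take $B=2M\sqrt d$, $x=n_0c_1/2$ and $C_0$ large. With probability at least $1-d/T$,

$$u_0^\top\theta_\star\ge c_0:=c_1/(2C_1+c_1).$$

Condition on an initialization with this property. Then $w_\star=\theta_\star/(u_0^\top\theta_\star)$ lies in $\mathcal D$. For $w\in\mathcal D$ and $u=w/\|w\|$,

$$\|u-\theta_\star\|\le\|w-w_\star\|\le\sigma/c_0^2. \tag{10}$$

The first inequality holds because projection onto the unit ball is nonexpansive. For the second, the triangle $0,w,w_\star$ has area $\|w\|\|w_\star\|\sigma/2$ and height at least one from the origin.

A projected step of size $\gamma'$ along $W\perp w$ gives a point $w^+$ with

$$\|w^+-w_\star\|^2\le\|w-w_\star\|^2-2\gamma'\|w_\star\|\,\theta_\star^\top W+\gamma'^2\|W\|^2. \tag{11}$$

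By (5), (10) and Young's inequality,

$$\|w_\star\|\,\theta_\star^\top\mathbb E_tW\ge c_2\|w-w_\star\|^2-Ch^{2r}.$$

Set $\gamma=1/c_2$ and $\rho=2r/(2r+1)$. Let $D_n=\mathbb E\|w-w_\star\|^2$ before step $n$. Since $h_n^{2r}=d/(nh_n)=(d/n)^\rho$,

$$D_{n+1}\le(1-2/n)D_n+(C_2/n)(d/n)^\rho.$$

Because $1-1/n\le(n/(n+1))^\rho$, induction gives $D_n\le\max\{C_2,4/c_0^2\}(d/n)^\rho$. Lemma 2 and (10) now yield

$$\mathbb ER_T\le2n_0+2d+C\sum_{n=d}^{T+d}(d/n)^\rho\le Cd(T/d)^{1-\rho}.\qquad\square$$

**Valid scores.** Suppose a tangent score has drift at least $c\sigma^2$ and second moment at most $Cd$. The same recursion then holds with $\rho=1$ and gives regret $O(d\log T)$.

For standard Gaussian residuals, the transverse coordinates are independent, centered, and independent of the selection. The score $YP_uH_A/(1-1/K)$ therefore has drift $\sigma\,\mathbb E_t\operatorname{Cov}(f(x),y\mid s)$. By (9), it is valid.

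### A.4 Resonant environments

Write $z=(s,y)\in\mathbb R\times\mathbb R^{d-1}$, and let $\varphi$ denote a standard normal density. Fix a smooth $V_0$ with all derivatives bounded and $\|V_0\|<\varrho$. Let $p_0$ be the density of $Q_{V_0}$. Theorem 3 uses $V_0=0$.

Fix a smooth link $f_0$ with $|f_0^{(j)}|\le1/4$ for $0\le j\le\alpha$, whose derivative is positive on $(-1,1)$ and zero elsewhere. Set $\mu_0=(2e)^{-1}\int\varphi f_0'$. The *reference environment* is stationary, with density $p_0$, link $f_0$ and direction $e_1$.

Let $\zeta:\mathbb R\to[0,1]$ be smooth and even, equal to one on $[-1,1]$, and supported in $[-2,2]$. For $0<h<1$, $1\le b\le1/h$ and a small constant $\tau>0$, put

$$\phi(s)=\frac{(s+3)^2}{2h},\quad\chi=\zeta\cos\phi,\quad\psi_b(v)=v\zeta(v/b),\quad\lambda=\frac{\tau h^\beta}b,\quad\nu=\tau h^\alpha.$$

Choose $\psi\in\{\psi_b,\psi_b-\psi_{b/2}\}$, a unit vector $\omega\in\mathbb R^{d-1}$, a sign $\iota$, and $0<\epsilon\le\lambda\nu$. Define

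$$p(s,y)\propto p_0(s,y)\big[1+\lambda\chi(s)\psi(\omega^\top y)\big],$$

$$f=f_0+\iota g,\qquad g(s)=2\nu\int_{-\infty}^sf_0'\,\phi'\sin\phi.$$

The corresponding *component* is the stationary environment with density $p$ and mean reward $f(s+\iota\epsilon\,\omega^\top y)$. We call $\iota\omega$ its *tilt*.

**Membership in $\mathcal E$.** The $C^\beta$ norm of $\lambda\chi\psi$ is at most a constant times $\tau$, uniformly in $h,b,d$. For small $\tau$, the law is therefore $Q_V$ with $\|V\|<\varrho$ and $\|V-V_0\|=O(\tau)$. In particular, $p\ge\varphi/e$.

Integrating by parts twice gives

$$g=-2\nu f_0'\cos\phi+O(\nu h). \tag{12}$$

Also $f'=f_0'(1+2\iota\nu\phi'\sin\phi)$, and $g^{(j)}=O(\tau h^{\alpha-j})$ for $j\le\alpha$. For small $\tau$, we have $f'\ge f_0'/2$ and $|f^{(j)}|\le1/2$ for $0\le j\le\alpha$.

The link for the normalized direction is $\tilde f=f(\sqrt{1+\epsilon^2}\,\cdot)$. It is regular and $1$-Lipschitz, and $\int\varphi\,d\tilde f\ge e\mu_0$. Thus (3) holds.

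From now on, constants may depend on $\tau$ and $V_0$. They do not depend on $d$ when $V_0=0$.

**Averaging over the offset.** Write the observed candidates as $(x_a,y_a)$, and set $s_a=x_a-\xi$ and $v_a=\omega^\top y_a$. Let $\langle\cdot\rangle$ average over $\xi$ given the candidates in the reference environment. Put

$$J=\prod_a\frac{p(s_a,y_a)}{p_0(s_a,y_a)}.$$

Let $\|\cdot\|_0$ be the $L^2$ norm under the reference law of the candidates, and let $\|\psi\|_\varphi$ be the Gaussian $L^2$ norm.

**Lemma 3 (Resonance).** *For every action $a$,*

$$\langle Jf(s_a+\iota\epsilon v_a)\rangle=\langle f_0(s_a)\rangle+\iota\big(\epsilon v_a-\lambda\nu\psi(v_a)\big)\langle f_0'(s_a)\rangle+E_a,$$

*where*

$$\|E_a\|_0\le C\lambda\nu\big(h+\sqrt h\,\|\psi\|_\varphi\big),\qquad\|\langle J\rangle-1\|_0\le C\lambda\nu h.$$

*Proof.* By symmetry, consider action $1$. The posterior density $\pi$ of $\xi$ is a normal density of variance $1/(K+1)$ times a normalized factor $\exp(-\sum_aV_0(x_a-\xi,y_a))$. Every derivative of $\pi$ is therefore bounded, uniformly in the candidates.

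On $[-2,2]$ we have $1\le h\phi'\le5$ and $h\phi''=1$. Repeated integration by parts gives, for every $m$ and uniformly in $t\in\mathbb R$,

$$\langle\chi(s_a)\rangle,\quad\langle\chi(s_a)f_0(s_1)\rangle,\quad\langle g(s_1+t)\rangle\ =\ O(h^m). \tag{13}$$

For the third term, first write it as $\int g'(z)\langle\mathbf 1\{s_1+t>z\}\rangle\,dz$. The same argument shows that the normalizing constant of $p$ is $1+O(h^m)$. It is exactly one when $V_0=0$, because $\psi$ is odd.

By (12) and the product formula for cosines,

$$\langle\chi(s_a)g(s_1)\rangle=-\nu\Big\langle f_0'(s_1)\zeta(s_a)\big[\cos(\phi(s_1)-\phi(s_a))+\cos(\phi(s_1)+\phi(s_a))\big]\Big\rangle+O(\nu h).$$

The sum of the phases has $\xi$-derivative of magnitude at least $2/h$ on the support. Its contribution is $O(\nu h)$. The difference of the phases is affine in $\xi$, with slope $-(x_1-x_a)/h$, and vanishes for $a=1$. Consequently,

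$$\langle\chi(s_1)g(s_1)\rangle=-\nu\langle f_0'(s_1)\rangle+O(\nu h), \tag{14}$$

$$\langle\chi(s_a)g(s_1)\rangle=O\big(\nu h+\nu\min\{1,h/|x_1-x_a|\}\big)\qquad(a\ne1). \tag{15}$$

Put $N_v=1+\sum_a|v_a|$. Each of $\lambda^2$, $\lambda\epsilon$, $\epsilon^2$ and $h^{r+2}$ is $O(\lambda\nu h)$, since $\beta\ge\alpha+1$ and $b\le1/h$. Using $|\psi(v)|\le|v|$ and $\lambda|\psi|\le1$,

$$J=1+\lambda\sum_a\chi(s_a)\psi(v_a)+O(\lambda\nu hN_v^2).$$

Together with (13), this proves the bound on $\langle J\rangle$.

Multiply the expansion by $f(s_1+\iota\epsilon v_1)$ and average. By Taylor's formula for $f_0$ and (13), the constant term contributes

$$\langle f_0(s_1)\rangle+\iota\epsilon v_1\langle f_0'(s_1)\rangle+O(\lambda\nu hN_v^2).$$

In the terms carrying $\lambda$, replace $f(s_1+\iota\epsilon v_1)$ by $f(s_1)$ at cost $O(\lambda\epsilon N_v^2)$. Equations (13)–(15) then give the stated formula, with

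$$|E_1|\le C\lambda\nu\Big(hN_v^2+\sum_{a\ne1}|\psi(v_a)|\min\{1,h/|x_1-x_a|\}\Big).$$

The reference density is at most a constant times its version with $V_0=0$. In that version, $v_a$ and $x_1-x_a$ are independent Gaussians, and $\mathbb E\min\{1,h/|x_1-x_a|\}^2\le Ch$. This proves the lemma. □

Fix a decision rule $A$. Relative to the reference law of the candidates, the candidates and reward have joint density

$$\tfrac12\big(\langle J\rangle+Y\langle Jf(s_A+\iota\epsilon v_A)\rangle\big).$$

Its reference value is $\tfrac12(1+Y\langle f_0(s_A)\rangle)\ge3/8$. Bounding Kullback–Leibler divergence by chi-square divergence, one round contributes at most

$$C\|\langle J\rangle-1\|_0^2+C\sum_a\big\|\langle Jf(s_a+\iota\epsilon v_a)\rangle-\langle f_0(s_a)\rangle\big\|_0^2. \tag{16}$$

An environment may also draw a fresh component in each round, keeping $\epsilon,\omega,\iota$ fixed. For such a *mixture*, (16) holds with the brackets averaged over components.

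### A.5 From indistinguishability to regret

**Lemma 4.** *Take $N\ge2$ components or mixtures with the same $\epsilon$ and with tilts at pairwise distance at least one. Suppose each has one-round divergence at most $(\log N)/(10T)$ from the reference, for every decision rule. Then every learner has $\mathbb ER_T\ge cT\epsilon^2$ in one of them.*

*Proof.* For a randomized rule $\mathsf A$, let $\mathcal L_\omega(\mathsf A)$ be its one-round regret with standard Gaussian residuals, shift $\xi e_1$ and mean reward $f_0(s+\epsilon\omega^\top y)$. Since $p\ge\varphi/e$ and $f'\ge f_0'/2$, its regret in our environment with tilt $\omega$ is at least $c\mathcal L_\omega(\mathsf A)$.

Take two tilts $\omega,\omega'$. Let $\Pi$ project onto their span, and put $e=(\omega-\omega')/\|\omega-\omega'\|$. Then $\omega^\top e\ge1/2$ and $\omega'^\top e\le-1/2$. Consider the event

$$|\xi|,|x_1|\le\tfrac18,\qquad|x_1-x_2|\le\epsilon,\qquad x_a\le-2\ \ (a\ge3),$$

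$$\|\Pi y_1-8e\|\le1,\qquad\|\Pi y_a\|\le1\ \ (a\ge2).$$

It has probability at least $c\epsilon$, because $\Pi$ has rank at most two. As $\epsilon\le\tau^2$ is small, the first two indices lie in $[-1/2,1/2]$ and all others lie below $-1$. Action $1$ leads by at least $\epsilon$ under $\omega$, and action $2$ does so under $\omega'$. Hence every rule satisfies

$$\mathcal L_\omega(\mathsf A)+\mathcal L_{\omega'}(\mathsf A)\ge2c_3\epsilon^2.$$

Include the learner's random seed in the transcript, and let $\bar{\mathsf A}$ be the average of its $T$ decision rules. Under tilt $\omega$, we have $\mathbb ER_T\ge cT\,\mathbb E\mathcal L_\omega(\bar{\mathsf A})$.

The $N$ events $\{\mathcal L_\omega(\bar{\mathsf A})<c_3\epsilon^2\}$ are disjoint, so one has reference probability at most $1/N$. Suppose it had probability at least $3/4$ in its own environment. The chain rule and data processing would give $\mathrm{kl}(3/4,1/N)\le(\log N)/10$, where $\mathrm{kl}$ is binary relative entropy. This is false for every $N\ge2$. The complementary event thus has probability at least $1/4$, which proves the claim. □

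**Proof of Theorem 3.** Take $V_0=0$ and $\iota=1$. Let $\omega$ range over a $1$-separated set of $N\ge2$ unit vectors in $\mathbb R^{d-1}$ with $\log N\ge cd$. We use the Gaussian tail bound

$$\|v-\psi_b(v)\|_\varphi^2\le Ce^{-b^2/4}. \tag{17}$$

*Part (b).* For small $h$, take $b=2\sqrt{\log(1/h)}$, $\psi=\psi_b$ and $\epsilon=\lambda\nu=\tau^2h^r/b$. Lemma 3, (16) and (17) bound the one-round divergence by $C\epsilon^2h$.

Put $\ell=\log(T/d)$ and $h=h_0(d\ell/T)^{1/(2r+1)}$. Then $2\ell/(2r+1)\le b^2\le C(h_0)\ell$, and

$$T\epsilon^2h=\tau^4h_0^{2r+1}\,d\ell/b^2.$$

For a small constant $h_0$, Lemma 4 applies. It gives $\mathbb ER_T\ge cT\epsilon^2\ge c'd/h$.

*Part (a).* We remove the logarithm by treating each dyadic range of $v$ at its own frequency. Let $j_\star$ be the least integer with $2^{j_\star}\ge2\sqrt{\log(1/h)}$. For $0\le j\le j_\star$, use the component with

$$b_j=2^j,\qquad h_j=4^{j/r}h,\qquad\psi^{[0]}=\psi_1,\qquad\psi^{[j]}=\psi_{2^j}-\psi_{2^{j-1}}\quad(j\ge1).$$

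These parameters are admissible for small $h$, and $\lambda_j\nu_j=\tau^22^jh^r$. In each round, draw component $j$ with probability $\pi_j\propto2^{-j}$. Then $\epsilon:=\pi_j\lambda_j\nu_j\asymp h^r$ does not depend on $j$ and is at most $\lambda_j\nu_j$.

Average Lemma 3 over $j$. The middle term telescopes to

$$\epsilon\big(v_a-\psi_{2^{j_\star}}(v_a)\big)\langle f_0'(s_a)\rangle,$$

which has norm $O(\epsilon\sqrt h)$ by (17). The error terms have total norm at most

$$C\epsilon\sum_j\big(h_j+\sqrt{h_j}\,\|\psi^{[j]}\|_\varphi\big)\le C\epsilon\sqrt h.$$

Here we used $\sum_jh_j\le Ch\log(1/h)$ and $\|\psi^{[j]}\|_\varphi\le C\exp(-4^j/32)$.

The one-round divergence is thus at most $Ch^{2r+1}$. Taking $h=h_0(d/T)^{1/(2r+1)}$ in Lemma 4 gives $\mathbb ER_T\ge cTh^{2r}$, as required. □

### A.6 Proof of Theorem 4

Let $\mathfrak R'_T(V)$ be the minimax regret when the links are restricted to regular links with $\int\varphi\,df\ge e\mu$. This family does not depend on $V$. Every $Q_V$ has density at least $\varphi/e$, so these links satisfy (3) and $\mathfrak R'_T\le\mathfrak R_T$.

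For fixed $T$, the function $\mathfrak R'_T$ is continuous on $\mathcal V$. Indeed, $R_T\le2T$, and the law of the $KT$ residuals is continuous in total variation. Hence

$$\mathcal O_m=\bigcup_{T\ge m}\big\{V:\mathfrak R'_T(V)>T^{1/(2r+1)-1/m}\big\}$$

is open.

To prove density, take any smooth $V_0$ as in Appendix A.4 and any sufficiently small $\tau$. Fix $\omega$. Use the components from the proof of Theorem 3(b), with signs $\iota=\pm1$ and $h=h_0(\log T/T)^{1/(2r+1)}$.

The two components have the same law $Q_V$, and $\|V-V_0\|=O(\tau)$ uniformly in $T$. Lemma 4 with $N=2$ gives

$$\mathfrak R'_T(V)\ge c\,(T/\log T)^{1/(2r+1)},$$

with $c$ independent of $T$. For large $T$, this $V$ belongs to $\mathcal O_m$. Thus $\mathcal O_m$ is dense.

By Baire's theorem, $\bigcap_m\mathcal O_m$ is a dense $G_\delta$ in the complete space $\mathcal V$. On this set, the limit superior is at least $1/(2r+1)$. Theorem 2 gives the reverse inequality. □

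### A.7 Proof of Theorem 5

Keep the initialization and the set $\mathcal D$ of Algorithm 1. In a batch of $m$ rounds, fix $u=w/\|w\|$ and play greedily. Write $X_t$ for the selected candidate.

By Lemma 1, the mode of each planar marginal of a candidate lies within $M_0+C$ of the origin. Every unit projection of $X_t$ therefore has conditional tails bounded by $Ce^{-cx^2}$. Choose a constant $R'$ such that the window $|u^\top X_t|\le R'$ always contains the window in (9).

Divide $[-R',R']$ into $\lceil\sqrt m\rceil$ equal bins. The sum (6) runs over rounds in this window, with $X_{t^-}=0$ at the first visit to a bin. Each candidate serves as a predecessor at most once.

With $\ell=\log(2m)$, we claim that conditionally on the start of the batch,

$$\theta_\star^\top\mathbb EW\ge c\sigma^2-C\ell/m,\qquad\mathbb E\|W\|^2\le Cd(\sigma^2+\ell/m). \tag{18}$$

**Drift.** Write $\theta_\star=\kappa u+\sigma v$ and $y_t=v^\top X_t$. Let $\bar s_t$ be the midpoint of the current bin. Put $z_t=\kappa\bar s_t+\sigma y_t$ and $z_t^-=\kappa\bar s_t+\sigma y_{t^-}$. The noise has mean zero and $f$ is Lipschitz, so

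$$\theta_\star^\top\mathbb EW\ge\frac1m\mathbb E\sum_tf(z_t)(z_t-z_t^-)-\frac{C\sigma}{\sqrt m}.$$

A primitive $\Phi$ of $f$ is convex and $L$-smooth. Therefore

$$f(z_t)(z_t-z_t^-)\ge\Phi(z_t)-\Phi(z_t^-)+\frac{(f(z_t)-f(z_t^-))^2}{2L}.$$

In each bin, the $\Phi$ terms telescope to at least $-\sigma\max_t|y_t|$. Their total contribution to the drift is at least $-C\sigma\sqrt{\ell/m}$.

Each square is at least $\tfrac12(f(\theta_\star^\top X_t)-f(z_t^-))^2-C/m$. The value $z_t^-$ is determined by the past and $s_t=u^\top X_t$. Thus

$$\mathbb E_t\big[(f(\theta_\star^\top X_t)-f(z_t^-))^2\mathbf 1\{|s_t|\le R'\}\big]\ge\mathbb E_t\big[\operatorname{Var}(f(\theta_\star^\top X_t)\mid s_t)\mathbf 1\{|s_t|\le R'\}\big]\ge c\sigma^2.$$

The last step uses (9), Cauchy–Schwarz and $\mathbb E_ty_t^2\le C$. Young's inequality gives the first bound in (18).

**Second moment.** Write $Y_t=f(\kappa\bar s_t)+e_t+\eta_t$, where $|e_t|\le C(m^{-1/2}+\sigma|y_t|)$. This splits $W$ into three parts.

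- The first telescopes in each bin. Its second moment is at most $(C/m)\,\mathbb E\max_t\|X_t\|^2\le Cd\ell/m$.
- The second has squared norm at most $4(m^{-1}\sum_te_t^2)(m^{-1}\sum_t\|X_t\|^2)$. Fourth moments bound its expectation by $Cd(\sigma^2+1/m)$.
- The third is a martingale average with second moment at most $Cd/m$.

This proves (18).

**Batches.** After each complete batch, set $w\leftarrow\Pi_{\mathcal D}(w+\gamma_1W/d)$ for a small constant $\gamma_1$. Let $m_i$ be the length of batch $i$, and let $D_i=\mathbb E\|w-w_\star\|^2$ at its start, given a successful initialization. Equations (10), (11) and (18) give, for some $0<c_4\le1$,

$$D_{i+1}\le(1-2c_4/d)D_i+\frac{C\log T}{d\,m_i}.$$

Choose $m_i=\lceil(1+c_4/d)^i\rceil$ for $i\ge0$. Induction yields $D_i\le C(1+c_4/d)^{-i}\log T$.

By Lemma 2, each batch costs at most $C\log T$, including a final partial batch. There are $O(d\log T)$ batches. Initialization and its failure event add $O(d\log T)$, which completes the proof. □
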